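# Score Matching Can Beat the Likelihood in Exponential Family Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that on adaptively collected data, score matching can be statistically superior to every method that uses only the likelihood function. We consider episodic reinforcement learning (RL) with exponential family transitions and an unknown $d_\psi\times d_\phi$ parameter matrix, where $d_\phi\ge 2d_\psi$. Take any smooth, strongly log-concave, non-Gaussian base measure with i.i.d. coordinates, and a constant horizon. For large dimensions and polynomially many episodes $K$, the best worst-case regret of a likelihood-based algorithm is $\tilde\Theta(d_\phi\sqrt{d_\psi K})$, while optimism around the score matching estimator achieves $\tilde O(d_\phi\sqrt K)$. The same factor $\sqrt{d_\psi}$ separates the two approaches in parameter estimation and in offline policy learning.

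## 1 Introduction

This paper compares two ways of learning a transition model in RL. Chowdhury et al. [5] introduced transitions of the form

$$\mathbb P_{W_0}(s'|s,a)=q(s')\exp\big(\langle\psi(s'),W_0\phi(s,a)\rangle-Z_{sa}(W_0)\big),\tag{1}$$

and their algorithm Exp-UCRL learns $W_0$ by maximum likelihood estimation (MLE). Li et al. [12] replaced the MLE with score matching [6], which avoids the log partition function $Z_{sa}$. Their algorithm SMRL has a regret bound of the same order as Exp-UCRL, and their case for it is computational.

Later work asks how much statistical efficiency this convenience costs [10, 16]. For i.i.d. data that is the natural direction, because the MLE is asymptotically efficient. In RL, however, each covariate depends on earlier outcomes, through a rule that the learner may not know. This suggests the opposite question:

> *On adaptively collected data, can score matching be more accurate than the likelihood?*

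It can, by a factor polynomial in the dimension. The gap cannot be closed by regularization, by a prior, or by a bias correction computed from the likelihood. We work in the well-conditioned case of (1) with $\psi(s')=s'$ and $d_\phi\ge2d_\psi$, and prove the following.

- From $N$ adaptively collected transitions with well-spread features, score matching estimates $W_0$ to operator norm error $\tilde O(d_\phi/\sqrt N)$ (Theorem 1). Every likelihood-based estimator has worst-case error $\Omega(d_\phi\sqrt{d_\psi/N})$ (Theorem 2).
- SMRL with operator norm confidence sets has regret $\tilde O(Hd_\phi\sqrt K)$, where $H$ is the horizon (Theorem 3). Every likelihood-based algorithm has worst-case regret $\Omega(d_\phi\sqrt{d_\psi K})$ (Theorem 4). This includes Exp-UCRL and posterior sampling with any prior.

The MLE attains both lower bounds up to logarithms, the second for constant $H$. Both lower bounds hold for *every* non-Gaussian base measure in our class with i.i.d. coordinates. The Gaussian case must be excluded, since there the two estimators coincide [12].

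The lower bounds are our main contribution. The upper bounds adapt known arguments, chiefly those of Kakade et al. [9]. Appendix A discusses further related work.

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The standard basis vectors are $e_l$, and $\mathbf 1$ is the all-ones vector. A random vector $X$ is $\sigma^2$-subgaussian if $\mathbb Ee^{\langle v,X\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. We set $d=d_\phi d_\psi$. The symbol $\tilde O$ hides logarithms and powers of the condition number $\kappa$ defined below.

## 2 Problem statement

We use the episodic protocol of [12]. There are $K$ episodes of length $H$, and $T=KH$. The reward $r(s,a)\in[0,1]$ and the functions $q,\psi,\phi$ are known. In episode $k$ an adversary picks the initial state $s_1^k$, and the learner then picks a policy $\pi^k$. The adversary may use $W_0$ and all earlier episodes. Let $V^\pi_W(s)$ be the expected total reward of $\pi$ from $s$ under $\mathbb P_W$. The **regret** is

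$$\mathcal R(K)=\sum_{k=1}^K\Big(\max_\pi V^\pi_{W_0}(s_1^k)-V^{\pi^k}_{W_0}(s_1^k)\Big).$$

For estimation we use a dataset $\mathcal D=\{(\phi_t,s_t')\}_{t\le N}$ produced by an **adaptive design**. This is any rule that picks $\phi_t$ from the earlier samples, after which $s_t'$ is drawn from (1). The estimator is not told the rule.

### 2.1 Exponential family transitions

**Assumption 1 (Well-conditioned model).** The state space is $\mathbb R^{d_\psi}$, $\psi(s')=s'$, and $q=e^{-U}$ for a $C^2$ function $U$ with $\kappa^{-1}I\preceq\nabla^2U\preceq I$. Moreover $\|\phi\|\le2$ and $\|W_0\|_F\le B_\star$.

Let $P_\eta$ be the law with density $\exp(\langle\eta,s'\rangle-U(s')-Z(\eta))$, so that $s'\sim P_{W_0\phi(s,a)}$. By Lemma 9, the structural assumptions of [12] hold with $B_\psi=\alpha_1=\alpha_2=1$ and $B_c=0$.

The lower bounds concern the following subclass, where $Z$ is a sum of one-dimensional log partition functions and is easy to compute.

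**Assumption 2 (Non-Gaussian product).** Assumption 1 holds with $U(s)=\sum_ig(s_i)$, where $g$ is not a quadratic polynomial. Moreover $d_\phi\ge2d_\psi$ and $B_\star=d^3$.

Under Assumption 2, the letters $c$ and $C$ denote positive constants that depend only on $g$.

### 2.2 Likelihood-based methods

Up to a term that does not involve $W$, the log likelihood of $\mathcal D$ is

$$\langle W,S\rangle-\sum_tZ(W\phi_t),\qquad S:=\sum_ts_t'\phi_t^\top .\tag{2}$$

**Definition 1.** Let $\mathcal L(\mathcal D)$ consist of $S$ and the multiset of nonzero features $\phi_t$. An estimator, or a rule that outputs a policy, is **likelihood-based** if it is a measurable function of $\mathcal L(\mathcal D)$ and an independent random seed. An RL algorithm is likelihood-based if $\pi^k$ is a measurable function of $k$, $s_1^k$, the seed, and $\mathcal L$ of the data collected before episode $k$.

Since $\mathcal L(\mathcal D)$ determines (2), the definition covers penalized MLEs, likelihood ratio confidence sets and all functionals of a posterior. It therefore covers Exp-UCRL, posterior sampling, and the optimistic MLE algorithm of [19]. It places no limit on computation.

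## 3 Model estimation from adaptive data

### 3.1 Background on the two estimators

Set $\lambda=B_\star^{-2}$ and $G_n=\lambda I+\sum_{t\le n}\phi_t\phi_t^\top$. Under Assumption 1, the score matching loss of [12] equals $\frac12\sum_t\|\nabla U(s_t')-W\phi_t\|^2$ plus a constant. With the penalty $\frac\lambda2\|W\|_F^2$, its minimizer is

$$\hat W^{\rm SM}_n=\Big(\sum_{t\le n}\nabla U(s_t')\phi_t^\top\Big)G_n^{-1}.\tag{3}$$

Let $\hat W_n^{\rm ML}$ maximize (2) minus the same penalty. If $U$ is quadratic, then $\nabla U$ is affine and (3) is itself likelihood-based.

### 3.2 Concentration guarantee

**Theorem 1.** Suppose Assumption 1 holds. Fix an adaptive design with $N$ samples and $\delta\in(0,1)$, and let

$$\Gamma=d_\phi\log(1+4NB_\star^2),\qquad \beta=1+2\sqrt{\Gamma+4d_\psi+2\log(1/\delta)}.$$

Each of the following holds with probability at least $1-\delta$, simultaneously for all $n\le N$:

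$$\big\|(\hat W_n^{\rm SM}-W_0)G_n^{1/2}\big\|_2\le\beta,\qquad \big\|(\hat W_n^{\rm ML}-W_0)G_n^{1/2}\big\|_2\le\sqrt{\kappa d_\psi}\,\beta .$$

The proof is in Appendix B.1. The operator norm is the relevant one for planning, because it bounds the error in $W_0\phi$ at every feature $\phi$.

Call a design **well-spread** if $\sum_{t\le N}\phi_t\phi_t^\top\succeq\frac N{4d_\phi}I$ almost surely. For such designs and $d_\phi\ge2d_\psi$, Theorem 1 gives error $\tilde O(d_\phi/\sqrt N)$ for score matching and $\tilde O(d_\phi\sqrt{d_\psi/N})$ for the MLE.

### 3.3 Lower bound for likelihood-based estimators

The extra factor $\sqrt{d_\psi}$ cannot be removed.

**Theorem 2.** Suppose Assumption 2 holds, $d_\psi\ge C$ and $N\ge Cd^5$. For every likelihood-based estimator $\hat W$, there are a parameter $W_0$ and a well-spread design with $N$ samples such that, with probability at least $2/5$,

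$$\|\hat W-W_0\|_2\ge c\,d_\phi\sqrt{d_\psi/N}.$$

The proof is in Appendices B.2 to B.4. The idea is as follows. Suppose one entry of $W_0$ is measured in two batches of equal size. The likelihood weights the batches by their Fisher information, whereas score matching weights them equally. In a non-Gaussian family, the Fisher information varies with the natural parameter. A design can therefore look at the noise in the first batch and then choose the weight of the second, which biases the pooled estimate by a constant fraction of a standard error. The choice looks like a fair coin toss whichever direction of bias was intended.

The design can do this for each entry separately. A $d_\psi\times d_\phi$ matrix of independent centered errors of unit size has operator norm about $\sqrt{d_\phi}$. A matrix of aligned biases has operator norm about $\sqrt{d_\phi d_\psi}$. We use such a bias to cancel a rank one component of $W_0$.

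## 4 Algorithm and main result

### 4.1 Algorithm specification

Algorithm 1 is SMRL with the operator norm confidence sets of [9]. Take $\beta$ and $\Gamma$ from Theorem 1 with $N=T$ and $\delta=1/K$. The **score matching version** uses $\hat W^{\rm SM}$ with radius $\rho=\beta$. The **MLE version** uses $\hat W^{\rm ML}$ with $\rho=\sqrt{\kappa d_\psi}\,\beta$, and it is likelihood-based. As in [12], we assume an oracle for optimistic planning.

> **Algorithm 1.** For $k=1,\dots,K$:
> 1. Compute the estimator $\hat W_{(k)}$ and the matrix $G_{(k)}$ from all earlier transitions.
> 2. Set $\mathcal W_k=\{W:\|(W-\hat W_{(k)})G_{(k)}^{1/2}\|_2\le\rho\}$.
> 3. Observe $s_1^k$ and execute $\pi^k\in\arg\max_\pi\max_{W\in\mathcal W_k}V_W^\pi(s_1^k)$.

### 4.2 Regret guarantee

**Theorem 3.** Under Assumption 1, both versions satisfy $\mathbb E\,\mathcal R(K)\le H+6H\rho\sqrt{\kappa\Gamma K}$. For $d_\phi\ge2d_\psi$, this is $\tilde O(Hd_\phi\sqrt K)$ with score matching and $\tilde O(Hd_\phi\sqrt{d_\psi K})$ with the MLE.

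### 4.3 Regret lower bound

Our main result is that no likelihood-based algorithm, optimistic or not, matches the score matching version.

**Theorem 4 (Main result).** Suppose Assumption 2 holds and $d_\psi\ge C$. There are a finite action set, a feature map and a reward with the following property. For all $H\ge2$ and $K\ge Cd^5$, and for every likelihood-based algorithm, some $W_0$ and some adversary force

$$\mathbb E\,\mathcal R(K)\ge c\,d_\phi\sqrt{d_\psi K}.$$

This does not follow directly from Theorem 2. An online learner influences the multiset of features, so it could use its own actions to store information about earlier data. Our adversary prevents this by offering the actions in sweeps and withdrawing each action once it has been played. After each sweep, the likelihood is the same whatever the learner did.

The separation also holds when the learner plays no part in collecting the data.

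**Corollary 5 (Offline policy learning).** In the setting of Theorem 4, let $N\ge Cd^5$. There is an initial state $s_\circ$ with the following properties.

1. For every likelihood-based rule that outputs a policy, there are $W_0$ and a well-spread design with $N$ samples for which the expected suboptimality at $s_\circ$ is at least $c\,d_\phi\sqrt{d_\psi/N}$.
2. For every $W_0$ and every well-spread design, an optimal policy of the model $\hat W_N^{\rm SM}$ has suboptimality $\tilde O(d_\phi/\sqrt N)$ at $s_\circ$ with probability at least $1-\delta$.

Appendix C proves all three statements of this section.

## 5 Score matching vs the likelihood

### 5.1 Comparison of rates

Under the hypotheses of Theorems 2 and 4, the worst-case rates are as follows.

| | Score matching | Best likelihood-based method |
|---|---|---|
| Operator norm error, well-spread design | $\tilde O(d_\phi/\sqrt N)$ | $\tilde\Theta(d_\phi\sqrt{d_\psi/N})$ |
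| Regret, constant $H\ge2$ | $\tilde O(d_\phi\sqrt K)$ | $\tilde\Theta(d_\phi\sqrt{d_\psi K})$ |

The bounds in [5] and [12] are both $\tilde O(d_\phi d_\psi\sqrt{H^3T})$, so they do not distinguish the two estimators.

### 5.2 Relationship to sufficiency

For a single known design, $\mathcal L(\mathcal D)$ is a sufficient statistic. The conditional expectation of $\hat W^{\rm SM}$ given $\mathcal L(\mathcal D)$ is then at least as accurate as $\hat W^{\rm SM}$ on average. But that conditional expectation depends on the design. Theorem 2 says that no single function of $\mathcal L(\mathcal D)$ works for all designs, although the single formula (3) does.

### 5.3 Scope

Definition 1 concerns the likelihood of the pooled data. It does not cover methods that keep more, such as sample splitting or intersecting confidence sets over time. The lower bounds are worst-case statements, and the hard design is matched to $W_0$.

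Regret compares the learner with the best policy from each initial state actually presented. In the hard instance of Theorem 4, all algorithms play the same actions in a different order, so the theorem concerns this benchmark and not total reward. Corollary 5 gives a loss in value from one fixed state.

## 6 Conclusion

On adaptively collected data, score matching has a statistical advantage in addition to its computational one. For every non-Gaussian product family that we consider, reducing the data to the likelihood costs a factor of $\sqrt{d_\psi}$, up to logarithms, in both estimation error and regret. We leave three questions open.

- *Nonlinear statistics:* For general $\psi$, score matching weights each sample by a matrix built from the derivatives of $\psi$. Can a design exploit these weights too?
- *Sample size:* The threshold $Cd^5$ comes from a normal approximation and is probably not sharp.
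- *Large state dimension:* What is the best likelihood-based rate when $d_\psi\gg d_\phi$?

## A Related work

For i.i.d. data, Koehler et al. [10] relate the efficiency loss of score matching to isoperimetry. Pabbaraju et al. [16] give a family where the MLE is computationally hard and score matching loses only polynomial factors. Smedira et al. [18] prove finite sample bounds. We know of no earlier result in which score matching has a better rate than all likelihood-based methods.

In RL, Ouhamma et al. [15] analyze randomized exploration around the MLE for model (1). Wang et al. [19] prove nearly horizon-free bounds for optimistic MLE with general model classes. Kakade et al. [9] use operator norm confidence sets for Gaussian dynamics. Theorems 1 and 3 transfer their argument to Assumption 1, using the known fact that the score of a log-smooth density is subgaussian (see, e.g., [13]).

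The scalar bias behind our construction is classical. Choosing a sample size from interim data biases the sample mean, both in clinical trials [2] and in bandits [14]. Fixed stage weights remove this bias [2], and they have been criticized for violating sufficiency [4]. We add three things. A non-Gaussian family lets the design choose an effective sample size for each matrix entry. No function of the likelihood can undo the resulting bias. The loss persists against an interactive learner.

Robins and Ritov [17] show that methods obeying the likelihood principle can fail in an infinite-dimensional model, where the successful estimator uses known sampling probabilities. Our model is finite-dimensional, and score matching needs no knowledge of the design. Lattimore [11] and Jin [7] show that adaptivity makes linear regression and linear bandits harder for all methods. Our bounds instead separate two classes of methods on the same problem.

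## B Model estimation details

### B.1 Proof of Theorem 1

We use [1, Theorem 1]. If the scalars $\epsilon_t$ are conditionally $\sigma^2$-subgaussian and the $\phi_t$ are predictable, then with probability at least $1-\delta$, for all $n$,

$$\Big\|\sum_{t\le n}\epsilon_t\phi_t\Big\|^2_{G_n^{-1}}\le\sigma^2\big(\log\det(G_n/\lambda)+2\log(1/\delta)\big).$$

Now let the $\epsilon_t$ be conditionally $\sigma^2$-subgaussian vectors in $\mathbb R^{d_\psi}$, with $\sigma\ge1$. Apply the bound to $\langle v,\epsilon_t\rangle$ for each $v$ in a $\frac12$-net of the unit sphere of size at most $5^{d_\psi}$. We have $\log\det(G_n/\lambda)\le\Gamma$ and $\|\lambda W_0G_n^{-1/2}\|_2\le1$. So with probability at least $1-\delta$, for all $n\le N$,

$$\Big\|\Big(\sum_{t\le n}\epsilon_t\phi_t^\top-\lambda W_0\Big)G_n^{-1/2}\Big\|_2\le\sigma\beta.\tag{4}$$

For score matching, take $\epsilon_t=\nabla U(s_t')-W_0\phi_t$, which is $1$-subgaussian by Lemma 9. By (3), the matrix in (4) equals $(\hat W_n^{\rm SM}-W_0)G_n^{1/2}$.

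For the MLE, take $\epsilon_t=s_t'-\nabla Z(W_0\phi_t)$, which is $\kappa$-subgaussian. Let $F$ be the penalized negative log likelihood and $\Delta=\hat W_n^{\rm ML}-W_0$. Since $\nabla^2Z\succeq I$ and $\nabla F(\hat W_n^{\rm ML})=0$,

$$\|\Delta G_n^{1/2}\|_F^2\le\langle-\nabla F(W_0),\Delta\rangle\le\|\nabla F(W_0)G_n^{-1/2}\|_F\,\|\Delta G_n^{1/2}\|_F .$$

The matrix in (4) is $-\nabla F(W_0)G_n^{-1/2}$. It has $d_\psi$ rows, so its Frobenius norm is at most $\sqrt{\kappa d_\psi}\,\beta$. ∎

### B.2 The hard design

Suppose Assumption 2 holds. Let $\nu_\eta$ be the law on $\mathbb R$ with density proportional to $e^{\eta y-g(y)}$, and let $\mu(\eta)$ and $v(\eta)\in[1,\kappa]$ be its mean and variance. If $v$ were constant, the cumulant generating function of $\nu_0$ would be quadratic, and $\nu_0$ would be Gaussian. So we can fix $\eta_1$ with $v(\eta_1)\ne v(0)$. Put $\eta_0=0$, and write $\mu_z=\mu(\eta_z)$ and $v_z=v(\eta_z)$ for $z\in\{0,1\}$.

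Let $m=d_\psi$, and let $p$ be the largest power of two with $p\le d_\phi/2$. Set $D=pm$ and $\Lambda=D^2$. Then $p>d_\phi/4$ and $p+m\le d_\phi$. Let $O=[x_1,\dots,x_p]$ be an orthogonal matrix with entries $\pm p^{-1/2}$, that is, a normalized Hadamard matrix. Let $u=\mathbf 1/\sqrt m\in\mathbb R^m$.

For $\Theta\in\mathbb R^{m\times p}$, $x\in\mathbb R^p$ and $z\in\{0,1\}^m$, define

$$W(\Theta)=[\,\Theta,\ \Lambda\eta_1I_m,\ 0\,],\qquad \chi(x,z)=(x,\ z/\Lambda,\ 0)\in\mathbb R^{d_\phi}.$$

At the feature $\chi(x,z)$, the coordinates of $s'$ are independent, and coordinate $i$ has law $\nu_{\eta_{z_i}+(\Theta x)_i}$.

**The design.** Its inputs are $\Theta$, a unit vector $b\in\{\pm p^{-1/2}\}^p$, and integers $n'\le n$.

1. Take $n$ samples at each basis vector of $\mathbb R^{d_\phi}$. Let the sums of the next states form the columns of $[X,Y]$, where $X\in\mathbb R^{m\times p}$. Define $z\in\{0,1\}^{m\times p}$ by
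$$z_{il}=\mathbb 1\{b_l(v_1-v_0)(X_{il}-n\mu_0-nv_0\Theta_{il})>0\}.$$
2. For each $l\le p$, take $n$ samples at $\chi(e_l,z_{\cdot l})$. Let their sum be column $l$ of $X'$.
3. Make $n'$ **sweeps**, each consisting of one sample at every $\chi(x_j,0)$. Let the sum of the samples at $\chi(x_j,0)$ be column $j$ of $X''$.

This uses at most $2nd_\phi$ samples, and all features have norm at most $2$. Let $\mathcal L_{n'}$ be the summary of Definition 1 for these data. Its multiset of features is a function of $z$, and

$$S=\big[\,X+X'+X''O^\top,\quad Y+\Lambda^{-1}[X'z^\top,\,0]\,\big].\tag{5}$$

**The prior.** For $\tau\in[0,1]$, put

$$J_z(\tau)=(1+\tau)v_0+v_z,\qquad \omega(\tau)=\sqrt{\frac{v_0}{2\pi}}\,\frac{|v_1-v_0|}{J_0(\tau)J_1(\tau)},\qquad\gamma=\omega(0)\sqrt{D/n}.$$

Extend $u_1=u$ to an orthonormal basis $u_1,\dots,u_m$. Given $b$, let $W_0=W(\Theta)$ with

$$\Theta=\gamma\,ub^\top+\Xi .$$

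The coefficients $u_i^\top\Xi x_j$ are independent, with density $a_i^{-1}\cos^2(\pi y/2a_i)$ on $[-a_i,a_i]$. Here $a_1=\gamma/4$ and $a_i=A\gamma$ for $i\ge2$, where the constant $A\ge1$ is chosen below. On the support of this prior,

$$|u^\top\Theta x_j-\gamma\langle b,x_j\rangle|\le\gamma/4\quad\text{for all }j,\qquad\|\Theta\|_F\le2A\gamma\sqrt D.\tag{6}$$

### B.3 The likelihood hides $b$

Let $y=(y_1,\dots,y_p)$ be the next states of one further sweep.

**Lemma 6.** There are constants $\tau_0\in(0,1]$, $A$ and $C_1$, depending only on $g$, with the following property. Suppose $m\ge C_1$, $n\ge C_1D^4$ and $\tau_0n/2\le n'\le\tau_0n$. Then there is a law $Q_{n'}$, not depending on $b$, such that for every $b$ the law of $(\mathcal L_{n'},y)$, averaged over the prior, is within total variation $1/10$ of $Q_{n'}$.

*Proof.* Let $\tau=n'/n$. We modify the law in four steps and bound the total variation cost of each. Constants written $C'$ may depend on $\tau_0$ and $A$, while constants written $C$ do not. By (6), $\|\Theta\|_F\le C'D/\sqrt n$.

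*Step 1: the extra sweep.* Given $\Theta$, the vectors $y_j\sim P_{\Theta x_j}$ are independent of each other and of the other data. Replace them by independent draws from $P_0$. By Lemma 9 and Pinsker's inequality, the cost is at most $\frac12\sqrt\kappa\|\Theta O\|_F\le C'D/\sqrt n$.

*Step 2: normal approximation.* Condition on $\Theta$. Apply Lemma 10 to each entry of $X$, then to each entry of $X'$ given $X$, and then to each entry of $X''$. The total cost is at most

$$C\big(D/\sqrt{n'}+\sqrt n\,\|\Theta\|_F^2\big)\le C'D^2/\sqrt n.$$

After this replacement,

$$\begin{aligned}
X_{il}&=n\mu_0+nv_0\Theta_{il}+\sqrt{nv_0}\,\xi_{il},\\
X'_{il}&=n\mu_{z_{il}}+nv_{z_{il}}\Theta_{il}+\sqrt{nv_{z_{il}}}\,\xi'_{il},\\
X''O^\top&=n'\mu_0\mathbf 1\mathbf 1^\top O^\top+n'v_0\Theta+\sqrt{n'v_0}\,\xi''.
\end{aligned}$$

Here $\xi,\xi',\xi''$ are independent standard Gaussian matrices, independent of $\Xi$. The third line uses the orthogonality of $O$. Now $z_{il}=\mathbb 1\{b_l(v_1-v_0)\xi_{il}>0\}$. Thus for every $b$, the matrix $z$ is uniform on $\{0,1\}^{m\times p}$ and independent of $\Xi$.

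*Step 3: the second block of $S$.* Let $R_{il}=X'_{il}-n\mu_{z_{il}}$. Then

$$\mathbb E\|R\|_F\le\kappa n\,\mathbb E\|\Theta\|_F+\sqrt{\kappa nD}\le C'D\sqrt n.$$

The matrix $Y$ is independent of everything else, and its law does not involve $\Theta$ or $b$. Each of its columns is a sum of $n$ independent draws. To translate $Y$ by a fixed matrix $\Delta$, translate each draw by $1/n$ times the corresponding column of $\Delta$. By Lemma 9, this has KL divergence at most $\|\Delta\|_F^2/(2n)$, and hence total variation at most $\|\Delta\|_F/(2\sqrt n)$.

Apply this conditionally on all other variables, with $\Delta=\Lambda^{-1}[Rz^\top,0]$. Since $\|z\|_2\le\sqrt D$, we can delete this term from the second block of (5) at cost $C'D^{3/2}/\Lambda=C'/\sqrt D$. The second block is now a fixed function of $(Y,z)$.

*Step 4: the first block of $S$.* Entry $(i,l)$ of the first block is a fixed function of $z$ plus $nJ_{z_{il}}(\tau)(\Theta_{il}+E_{il})$, where

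$$E_{il}=\frac{\sqrt{v_0}\,\xi_{il}+\sqrt{v_{z_{il}}}\,\xi'_{il}+\sqrt{\tau v_0}\,\xi''_{il}}{\sqrt n\,J_{z_{il}}(\tau)}.$$

So $(\mathcal L_{n'},y)$ is now a function of $(\Theta+E,z,Y,y)$, and this function does not involve $b$.

The entries of $E$ are independent. Since $J_z\ge2$, their second moments are at most $\kappa/n$. With $\sigma_l=\operatorname{sign}(b_l(v_1-v_0))$, their means are

$$\mathbb EE_{il}=\sqrt{\frac{v_0}n}\,\frac{\sigma_l}{\sqrt{2\pi}}\Big(\frac1{J_1(\tau)}-\frac1{J_0(\tau)}\Big)=-\operatorname{sign}(b_l)\,\frac{\omega(\tau)}{\sqrt n}.$$

In matrix form, $\mathbb EE=-\frac{\omega(\tau)}{\omega(0)}\gamma ub^\top$. Since $1-2\tau\le\omega(\tau)/\omega(0)\le1$, this bias nearly cancels the rank one part of $\Theta$.

Write $\Theta+E=\Xi+M$, where $M=\gamma ub^\top+E$. Then $\|\mathbb EM\|_F\le2\tau\gamma$, and independence of the entries gives

$$\mathbb E\|M^\top u\|\le2\tau\gamma+\sqrt{\kappa p/n}\le\gamma\big(2\tau_0+C/\sqrt m\big),\qquad \mathbb E\|M\|_F\le2\tau\gamma+\sqrt{\kappa D/n}\le C\gamma .$$

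Let $f_\Xi$ be the density of $\Xi$. The cosine density on $[-a,a]$ has Fisher information $\pi^2/a^2$. So for fixed $M$, Cauchy–Schwarz gives

$$\mathrm{TV}(\Xi+M,\Xi)\le\frac12\int|\langle M,\nabla f_\Xi\rangle|\le\frac\pi2\Big(\sum_{i,j}\frac{(u_i^\top Mx_j)^2}{a_i^2}\Big)^{1/2}\le\frac\pi2\Big(\frac{4\|M^\top u\|}\gamma+\frac{\|M\|_F}{A\gamma}\Big).$$

The matrix $\Xi$ is independent of $(M,z,Y,y)$. We can therefore replace $\Theta+E$ by $\Xi$ at cost $C(\tau_0+m^{-1/2}+A^{-1})$. The law of $(\Xi,z,Y,y)$ does not depend on $b$, and we let $Q_{n'}$ be the resulting law of $(\mathcal L_{n'},y)$.

The four costs sum to at most

$$C(\tau_0+A^{-1})+C'\big(m^{-1/2}+D^2/\sqrt n\big).$$

Choose $\tau_0$ and $A$ so that the first term is at most $1/20$. Then choose $C_1$ so that the second is at most $1/20$. ∎

After enlarging $C_1$, we also have $\|W(\Theta)\|_F\le1+D^2|\eta_1|\sqrt m\le d^3$ on the support of the prior. So every parameter we use satisfies Assumption 2.

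### B.4 Proof of Theorem 2

Take $n=\lfloor N/(2d_\phi)\rfloor$ and $n'=\lfloor\tau_0n\rfloor$, and pad the design with zero features to reach $N$ samples. Stage 1 makes the design well-spread. Since $d_\psi\ge C$ and $N\ge Cd^5$, Lemma 6 applies.

Let $\hat w=u^\top\hat W\chi(x_1,0)$. Under $Q_{n'}$, there is a sign $\sigma$ such that $\sigma\hat w\le0$ with probability at least $1/2$. Take $b=\sigma x_1$. By Lemma 6, the event $\sigma\hat w\le0$ has probability at least $2/5$ on average over the prior, and hence for some $\Theta$ in its support.

By (6), $\sigma u^\top W(\Theta)\chi(x_1,0)\ge3\gamma/4$. Both $u$ and $\chi(x_1,0)$ are unit vectors. So on this event,

$$\|\hat W-W(\Theta)\|_2\ge3\gamma/4\ge c\,d_\phi\sqrt{d_\psi/N}.\qquad∎$$

## C Regret proofs

### C.1 Preliminary lemmas

**Lemma 7.** Fix a policy and an initial state. Let $P$ and $\tilde P$ be the laws of an episode under $W_0$ and $\tilde W$. Let $k_h$ be the KL divergence from $\mathbb P_{W_0}(\cdot|s_h,a_h)$ to $\mathbb P_{\tilde W}(\cdot|s_h,a_h)$, and let $\varepsilon=\mathbb E_P\min\{1,\sum_hk_h\}$. Then $\mathrm{TV}(P,\tilde P)\le3\sqrt\varepsilon$.

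*Proof.* Let $h_\star$ be the first $h$ with $k_1+\dots+k_h>1$, or $H+1$ if there is none. Whether $h_\star=h$ is determined before transition $h$. Let $P'$ use $\tilde W$ for the transitions before $h_\star$ and $W_0$ for the rest. By the chain rule, $\mathrm{KL}(P\|P')=\mathbb E_P\sum_{h<h_\star}k_h\le\varepsilon$. Hence $\mathrm{TV}(P,P')\le\sqrt{\varepsilon/2}$.

The laws $P'$ and $\tilde P$ agree on the event $h_\star=H+1$. Therefore

$$\mathrm{TV}(P',\tilde P)\le P'(h_\star\le H)\le P(h_\star\le H)+\sqrt{\varepsilon/2}\le\varepsilon+\sqrt{\varepsilon/2}.$$

Add the two bounds and use $\varepsilon\le1$. ∎

**Lemma 8.** In the setting of Appendix B.2, let $f(w)=P_w(\langle u,s'-\mu_0\mathbf 1\rangle>0)$. There is $a_0\ge c$ such that, for all $w\in\mathbb R^m$,

$$|f(w)-f(0)-a_0\langle u,w\rangle|\le\tfrac\kappa2\|w\|^2.$$

*Proof.* Let $\zeta=\langle u,s'-\mu_0\mathbf 1\rangle$. We have $\nabla f(0)=\mathbb E_{P_0}[\mathbb 1\{\zeta>0\}(s'-\mu_0\mathbf 1)]$. By permutation symmetry this equals $a_0u$, where $a_0=\frac12\mathbb E_{P_0}|\zeta|$. Under $P_0$, the variable $\zeta$ is $\kappa$-subgaussian with variance at least $1$. Hölder's inequality gives $\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}(\mathbb E\zeta^4)^{-1/2}\ge c$.

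Next let $B=\langle w,s'-\nabla Z(tw)\rangle$. The second derivative of $t\mapsto f(tw)$ is $\mathbb E_{P_{tw}}[\mathbb 1\{\zeta>0\}(B^2-\mathbb EB^2)]$. Its absolute value is at most $\mathbb EB^2\le\kappa\|w\|^2$, and Taylor's theorem finishes the proof. ∎

### C.2 Proof of Theorem 3

By Theorem 1, the episodes with $W_0\notin\mathcal W_k$ contribute at most $HK\delta=H$ to the expected regret.

Suppose $W_0\in\mathcal W_k$, and let $\tilde W\in\mathcal W_k$ be the optimistic parameter. By optimism, the regret of episode $k$ is at most $V^{\pi^k}_{\tilde W}(s_1^k)-V^{\pi^k}_{W_0}(s_1^k)\le H\,\mathrm{TV}(P,\tilde P)$. Write $\phi_h^k$ for the feature at step $h$. By Lemma 9,

$$k_h\le\tfrac\kappa2\|(\tilde W-W_0)\phi_h^k\|^2\le2\kappa\rho^2\|\phi_h^k\|^2_{G_{(k)}^{-1}}.$$

Put $w_k=\min\{1,\sum_h\|\phi_h^k\|^2_{G_{(k)}^{-1}}\}$. Since $2\kappa\rho^2\ge1$, Lemma 7 bounds the regret of the episode by $3H\rho\sqrt{2\kappa\,\mathbb E_kw_k}$, where $\mathbb E_k$ conditions on the past, $s_1^k$ and $\pi^k$.

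We have $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$, and $1+\operatorname{tr}B\le\det(I+B)$ for $B\succeq0$. Hence $w_k\le2\log(\det G_{(k+1)}/\det G_{(k)})$, and so $\sum_kw_k\le2\Gamma$. Summing over episodes with the inequalities of Jensen and Cauchy–Schwarz gives $6H\rho\sqrt{\kappa\Gamma K}$. ∎

### C.3 Proof of Theorem 4

**The MDP.** The actions are $1,\dots,p$, and the reward is $r(s,a)=\mathbb 1\{\langle u,s-\mu_0\mathbf 1\rangle>0\}$. Fix finitely many distinct *start states*, of two kinds.

- For $\varphi=0$, and for each feature $\varphi$ that stages 1 and 2 of the design can use, there is a state $s_\varphi$ where every action has feature $\varphi$.
- For each nonempty $\mathcal I\subseteq\{1,\dots,p\}$, there is a state $s_{\mathcal I}$. There, action $j\in\mathcal I$ has feature $\chi(x_j,0)$, and any other action is treated as the action $\min\mathcal I$.

At all other states, $\phi=0$. None of this depends on $K$ or $H$.

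The start states form a null set, so almost surely only the first transition of an episode has a nonzero feature. Under $W(\Theta)$, the value of action $j\in\mathcal I$ at $s_{\mathcal I}$ is therefore $f(\Theta x_j)$ plus a term that does not depend on the policy.

**The adversary.** Let $n=\lfloor K/(2d_\phi)\rfloor$. Draw $j^\star$ uniformly from $\{1,\dots,p\}$, set $b=x_{j^\star}$, and draw $\Theta$ from the prior. The adversary first carries out stages 1 and 2 by presenting the states $s_\varphi$. It then runs $\lfloor\tau_0n\rfloor$ sweeps of $p$ episodes each.

A sweep begins with $\mathcal I=\{1,\dots,p\}$. In each of its episodes, the adversary presents $s_{\mathcal I}$ and then deletes the chosen action from $\mathcal I$. Episodes left over at the end start from the state with feature $0$.

**The gap.** By (6) and Lemma 8, every $j\ne j^\star$ satisfies

$$f(\Theta x_{j^\star})-f(\Theta x_j)\ge a_0\gamma/2-4\kappa A^2D\gamma^2\ge a_0\gamma/4.\tag{7}$$

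The last step holds because $D\gamma=\omega(0)D^{3/2}/\sqrt n$ is small enough when $K\ge Cd^5$.

**One sweep.** Include any randomness of the policies in the learner's seed. Given $\Theta$, draw in advance an independent next state for each pair of a sweep and an action. Each sweep uses each of its $p$ draws exactly once, and $\mathcal L$ ignores their order. So after $n'$ sweeps, the learner's summary is exactly the $\mathcal L_{n'}$ of Appendix B.2. Let $y$ denote the draws of sweep $n'+1$. The triple $(j^\star,\mathcal L_{n'},y)$ is independent of the seed.

Within sweep $n'+1$, the current summary and the current state $s_{\mathcal I}$ are determined by $\mathcal L_{n'}$, $y$ and the earlier actions of that sweep. By induction, the order in which the learner plays the $p$ actions is a function of $(\mathcal L_{n'},y)$ and the seed. This function does not involve $\Theta$ or $j^\star$.

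Suppose $\tau_0n/2\le n'<\lfloor\tau_0n\rfloor$. If $(\mathcal L_{n'},y)$ had law $Q_{n'}$ for every value of $j^\star$, then $j^\star$ would fall in the second half of this order with probability $1/2$. By Lemma 6, it does so with probability at least $2/5$. In that case $j^\star$ is available but not chosen in each of the first $p/2$ episodes. By (7), the expected regret of the sweep is at least

$$\frac25\cdot\frac p2\cdot\frac{a_0\gamma}4.$$

**Summing over sweeps.** There are at least $\tau_0n/4$ such sweeps, and every other episode has nonnegative regret. Using $np\ge cK$ and $p>d_\phi/4$,

$$\mathbb E\,\mathcal R(K)\ge c\,np\gamma\ge c\,p\sqrt{npm}\ge c\,d_\phi\sqrt{d_\psi K}.$$

This holds on average over $(j^\star,\Theta)$, and hence for some fixed pair. ∎

### C.4 Proof of Corollary 5

Take $s_\circ=s_{\{1,\dots,p\}}$. For the first claim, use the design of Appendix B.4 with $b=x_{j^\star}$ and $j^\star$ uniform. All its features occur in the MDP. By Lemma 6, a likelihood-based policy plays $j^\star$ at $s_\circ$ with probability at most $1/p+1/10\le1/2$. By (7), its expected suboptimality is at least $a_0\gamma/8$ on average, and hence for some pair $(j^\star,\Theta)$.

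For the second claim, Lemma 9 and Pinsker's inequality show that $f$ is $\frac12\sqrt\kappa$-Lipschitz. An optimal policy of the estimated model therefore loses at most $\sqrt\kappa\,\|\hat W_N^{\rm SM}-W_0\|_2$ at $s_\circ$. By Theorem 1, this is at most $2\beta\sqrt{\kappa d_\phi/N}$ with probability at least $1-\delta$. ∎

## D Technical results

**Lemma 9.** Suppose Assumption 1 holds, and let $s'\sim P_\eta$.

1. The vector $\epsilon=\nabla U(s')-\eta$ is $1$-subgaussian. For every $v$, the KL divergence from the law of $s'$ to the law of $s'+v$ is at most $\|v\|^2/2$.
2. We have $I\preceq\nabla^2Z(\eta)=\operatorname{Cov}(s')\preceq\kappa I$. Consequently $s'-\nabla Z(\eta)$ is $\kappa$-subgaussian, and $\mathrm{KL}(P_\eta\|P_{\eta'})\le\frac\kappa2\|\eta-\eta'\|^2$.

*Proof.* Let $p_\eta$ be the density of $P_\eta$. Since $\nabla^2U\preceq I$,

$$\log p_\eta(s'-v)\ge\log p_\eta(s')+\langle v,\epsilon\rangle-\|v\|^2/2 .$$

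Exponentiating and integrating shows that $\epsilon$ is $1$-subgaussian. In particular, $\mathbb E\epsilon=0$ and $\mathbb E\epsilon\epsilon^\top\preceq I$. Taking expectations in the display gives the translation bound.

The Brascamp–Lieb inequality [3] gives the Poincaré inequality $\operatorname{Var}F(s')\le\kappa\,\mathbb E\|\nabla F(s')\|^2$, and so $\operatorname{Cov}(s')\preceq\kappa I$. For a unit vector $v$, integration by parts gives $\mathbb E[\langle v,\epsilon\rangle\langle v,s'\rangle]=1$. Cauchy–Schwarz then gives $\operatorname{Var}\langle v,s'\rangle\ge1$.

Finally, $Z(\eta+v)-Z(\eta)-\langle v,\nabla Z(\eta)\rangle\le\frac\kappa2\|v\|^2$. The left side equals both the log moment generating function of $s'-\nabla Z(\eta)$ at $v$ and $\mathrm{KL}(P_\eta\|P_{\eta+v})$. ∎

**Lemma 10.** For all $\eta,w\in\mathbb R$ and $n\ge1$, the sum of $n$ independent draws from $\nu_{\eta+w}$ is within total variation $C(n^{-1/2}+n^{1/2}w^2)$ of $\mathcal N\big(n\mu(\eta)+nv(\eta)w,\ nv(\eta)\big)$.

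*Proof.* For a real random variable $X$, let $\mathsf D(X)$ be the KL divergence from its law to the Gaussian with the same mean and variance. Johnson and Barron [8, Theorem 1.4 of the arXiv version] prove that i.i.d. variables with variance $\sigma^2$ and Poincaré constant $R$ satisfy

$$\mathsf D(X_1+\dots+X_n)\le\frac{2R}{n\sigma^2}\mathsf D(X_1).$$

By the proof of Lemma 9, the law $\nu_{\eta+w}$ has $R\le\kappa$, variance $\sigma^2\in[1,\kappa]$, and Fisher information for location $I\le1$. The Gaussian log-Sobolev inequality gives $\mathsf D(X_1)\le\frac12(\sigma^2I-1)\le\kappa/2$. By Pinsker's inequality, the sum is within total variation $\kappa/\sqrt n$ of $\mathcal N(n\mu(\eta+w),nv(\eta+w))$.

We have $\mu'=v$. Also $|v'|\le C$, because $v'$ is the third moment of a centered $\kappa$-subgaussian variable. So this Gaussian and the one in the statement have means differing by at most $Cnw^2$ and variances differing by at most $Cn|w|$. Both variances are at least $n$. Their total variation distance is therefore at most $C(\sqrt n\,w^2+|w|)$. The claim follows from $2|w|\le n^{-1/2}+n^{1/2}w^2$. ∎
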